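# A short proof of exponential tails for the coupling time of the bouncy particle sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** Corenflos, Sutton and Chopin (2023) debias the bouncy particle sampler by running two copies of it, with a time lag $\Delta$, until they meet. Their main guarantee is that the coupling time has exponential tails when $\Delta$ is large enough. Its proof rests on the geometric ergodicity analysis of Durmus, Guillin and Monmarché (2020). We give a direct proof whose only outside ingredient is Dynkin's formula. It uses an explicit drift function with one small parameter, for which the main estimate reduces to an inequality in one real variable. The proof covers every lag $\Delta>0$, every refreshment rate, and every joint law of the two bounce times.

## 1 Introduction

Piecewise deterministic Markov process (PDMP) samplers approximate expectations under a distribution $\pi(x)\propto\exp(-U(x))$ by averaging along a continuous-time trajectory. A leading example is the bouncy particle sampler (BPS, Peters and de With, 2012; Bouchard-Côté et al., 2018). As with any Markov chain Monte Carlo method, a run of finite length is usually biased, and averaging many parallel runs leaves this bias intact.

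Couplings can remove the bias, provided that the coupled processes meet quickly enough. The purpose of this article is to prove, as simply as we can, that they do so for the BPS. We first recall the result in question and what its existing proof depends on.

### 1.1 Unbiased estimation via lagged couplings

Building on Glynn and Rhee (2014) and Jacob et al. (2020), Corenflos et al. (2023) construct two copies $Z^1,Z^2$ of the BPS such that $Z^1_{t+\Delta}=Z^2_t$ after a random time $\kappa$. A telescoping sum then gives unbiased estimators. Their analysis of these estimators requires

$$\mathbb P(\kappa>t)\le C_0e^{-bt}\quad\text{for all } t\ge0 \tag{1}$$

for some $C_0,b>0$. Their Proposition 3.1 establishes (1) for all sufficiently large $\Delta$, under growth conditions on $U$.

That proof applies a general meeting time bound (Jacob et al., 2020, Proposition 4). To check its hypotheses, it imports the invariance of the target (Durmus et al., 2021) and the irreducibility of the sampler (Bouchard-Côté et al., 2018). It also imports three results of Durmus et al. (2020): a drift inequality, the smallness of compact sets, and a coupling estimate.

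### 1.2 Drift functions for the BPS

The main difficulty is the drift inequality. For velocities on the unit sphere, Deligiannidis et al. (2019) use the explicit function

$$e^{U(x)/2}\big/\big(\lambda_{\rm ref}+\langle v,\nabla U(x)\rangle_-\big)^{1/2},$$

which requires conditions on the refreshment rate $\lambda_{\rm ref}$. Durmus et al. (2020, Lemma 7 and Theorem 4) allow Gaussian velocities and any $\lambda_{\rm ref}>0$. Their function involves a profile specified on five intervals, and five constants that must be fitted together. Theirs is the only earlier proof we know under the conditions considered here. Hypocoercive methods (e.g., Andrieu et al., 2021; Lu and Luo, 2026) control the law of one process, rather than the meeting time of a given coupling.

Our drift function borrows from both papers. Its reciprocal form comes from Deligiannidis et al. (2019). From Durmus et al. (2020) we take the use of a power of $U$, the additive velocity term, and the separation of slow and fast velocities. The simplification comes from using the exponent $1$ instead of $1/2$, with the same function of $x$ in the numerator and the denominator. The leading terms of the generator then do not depend on the velocity when the particle moves downhill, and there is no profile to fit.

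### 1.3 Organisation and contributions

1. Section 2 recalls the sampler and the properties of the coupling that we use.
2. Section 3 states (1) for every $\Delta>0$, together with the two lemmas behind it and its consequence for the estimators.
3. Section 4 compares the argument with the original one.
4. Appendix A contains the complete proof of (1).

We write $s_\pm=\max(\pm s,0)$ and abbreviate $\lambda_{\rm ref}$ to $\lambda$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the associated operator norm.

## 2 The coupled bouncy particle sampler

### 2.1 The bouncy particle sampler

The BPS is a Markov process $Z_t=(x(t),v(t))$ on $\mathbb R^d\times\mathbb R^d$. It follows $\dot x=v$, $\dot v=0$ between events of two kinds.

- A *bounce* occurs at rate $\langle v,\nabla U(x)\rangle_+$. It replaces $v$ by its reflection $R(x)v$ in the hyperplane orthogonal to $\nabla U(x)$.
- A *refreshment* occurs at rate $\lambda>0$. It replaces $v$ by an independent $\mathcal N(0,I)$ draw.

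Bounces preserve the speed. On a bounded time interval the speed, the position and hence the bounce rate are therefore almost surely bounded, so the process does not explode. Let $P_t$ be its semigroup, and set

$$\mathcal Lf(x,v)=\partial_t^+f(x+tv,v)\big|_{t=0}+\langle v,\nabla U(x)\rangle_+\{f(x,R(x)v)-f(x,v)\}+\lambda\{\Pi f(x)-f(x,v)\},$$

where $\partial_t^+$ is the right derivative and $\Pi f(x)=\int f(x,w)\,\mathcal N(\mathrm dw;0,I)$.

We use Dynkin's formula for PDMPs (Davis, 1993, Theorem 26.14) in the following form: if $f\ge0$ is locally Lipschitz, has the above right derivatives, and $\Pi f$ is locally bounded, then $f(Z_t)-\int_0^t\mathcal Lf(Z_u)\,\mathrm du$ is a local martingale from every starting point.

### 2.2 The coupling construction of Corenflos et al. (2023)

Let $Z^1$ and $Z^2$ each be a BPS with initial law $\pi_0$. We absorb the lag by writing

$$Y^1_t=Z^1_{t+\Delta},\qquad Y^2_t=Z^2_t,\qquad \kappa=\inf\{t\ge0:Y^1_t=Y^2_t\}.$$

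The pair $Y=(Y^1,Y^2)$ is simulated one window $[k\Delta,(k+1)\Delta]$ at a time, and all clocks are redrawn at the start of each window.

Velocities are refreshed by the reflection-maximal coupling (Bou-Rabee et al., 2020). Let $\tau$ be the time until the next refreshment, and write $x^1-x^2=r\omega$ with $r\ge0$ and $\|\omega\|=1$. Draw $G\sim\mathcal N(0,I)$ and $\zeta\sim\mathcal U((0,1))$ independently, and set

$$v^1=G,\qquad v^2=\begin{cases}G+r\omega/\tau&\text{if }\|G+r\omega/\tau\|^2<\|G\|^2-2\log\zeta,\\ G-2\langle G,\omega\rangle\omega&\text{otherwise.}\end{cases}\tag{2}$$

In the first case $x^1+\tau v^1=x^2+\tau v^2$. If $r=0$, then $v^1=v^2$.

**Definition 2.1 (Admissible coupling).** The coupling is *admissible* if it has the following properties.

1. $(Y_{k\Delta})_{k\ge0}$ is a Markov chain whose kernel $\bar P((z^1,z^2),\cdot)$ has marginals $P_\Delta(z^1,\cdot)$ and $P_\Delta(z^2,\cdot)$.
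2. Once $Y^1$ and $Y^2$ are equal, they remain equal.
3. From the start of a window until the first bounce or the end of the window, the pair moves in *stages*.
   - Each stage has a length $\tau\sim\mathrm{Exp}(\lambda)$, drawn independently of the past, and ends with a refreshment of both particles.
   - The first stage keeps the current velocities. Later stages take theirs from (2).
   - Given the past, $\tau$ and the velocities, each particle's next bounce time has its usual law. The joint law of the two bounce times is unrestricted.

Both BPS couplings of Corenflos et al. (2023) have this form. The basic one (their Algorithms 5 and 6) draws the bounce times independently. The improved one (their Section 3.2.2) makes these times dependent and tries to resynchronise the particles after a bounce. Before any bounce its two refreshment clocks still coincide, being maximally coupled with equal laws.

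## 3 Verifying the tail assumption for the BPS

**Assumption 3.1 (Potential).** The function $U$ is positive and twice differentiable, and $U(x)\to\infty$ as $\|x\|\to\infty$. For some $c\in(0,1)$,

$$0<\liminf_{\|x\|\to\infty}\frac{\|\nabla U\|}{U^{1-c}}\le\limsup_{\|x\|\to\infty}\frac{\|\nabla U\|}{U^{1-c}}<\infty,\qquad \limsup_{\|x\|\to\infty}\frac{\|\nabla^2U\|}{U^{1-2c}}<\infty.$$

These are conditions (a), (c), (e) and (f) of Corenflos et al. (2023, Proposition 3.1). We do not use their integrability conditions (b) and (d).

**Assumption 3.2 (Initial law).** For some $\theta>0$, the function $e^{\theta U^c(x)}+e^{\theta\|v\|^2}$ is $\pi_0$-integrable.

Since $U^c$ grows at most linearly, this covers point masses and Gaussian initial laws.

**Proposition 3.1.** *Under Assumptions 3.1 and 3.2, for every $\lambda>0$ and every $\Delta>0$, the coupling time of any admissible coupling satisfies (1) for some $C_0,b>0$.*

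**Remark 3.1.** Assumption 3.2 is implicit in the original result. The bound of Jacob et al. (2020) used there is proportional to the $\pi_0$-integral of the drift function of Durmus et al. (2020), and finiteness of that integral implies Assumption 3.2.

Some moment condition is unavoidable. Take independent initial positions and standard Gaussian initial velocities, so that $\mathbb E\|v^i(t)\|^2=d$ for all $t$. The particles must cover the distance between them by time $\kappa+\Delta$, so the Cauchy–Schwarz inequality gives

$$\mathbb E\|x^1(0)-x^2(0)\|\le2\sqrt d\int_0^\infty\mathbb P(\kappa+\Delta>t)^{1/2}\,\mathrm dt.$$

Hence (1) fails if the initial position has no first moment.

The proof of Proposition 3.1, given in Appendix A, rests on two lemmas. Both hold under Assumption 3.1.

**Lemma 3.1 (Drift).** *There are a function $\Phi$, equal to $U^c$ outside a compact set, and constants $a,\beta,B>0$ such that*

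$$V(x,v)=\frac{e^{a\lambda\Phi(x)}}{1+a\langle v,\nabla\Phi(x)\rangle_-}+e^{\|v\|^2/4}\tag{3}$$

*has bounded sublevel sets and satisfies $P_tV\le e^{-\beta t}V+B$ for all $t\ge0$.*

The first term of (3) can be read as a forecast. For a particle moving downhill at constant slope, it is the expected value of $e^{a\lambda\Phi}$ at the next refreshment. A particle moving uphill in the tails is about to bounce, so it is assigned the current value.

**Lemma 3.2 (Meeting in one window).** *For all $\Delta>0$ and $D\ge1$ there is $\varepsilon>0$ with the following property. If both positions and both velocities have norm at most $D$ at the start of a window, then an admissible coupling meets within that window with probability at least $\varepsilon$.*

For completeness we record the consequence for estimation, by the argument of Glynn and Rhee (2014) and Jacob et al. (2020). Given a test function $h$ and a probability measure $\mu$ on $[0,\Delta]$, put $h^i_n=\int h(Z^i_{n\Delta+t})\,\mu(\mathrm dt)$. A point mass, a uniform law on a grid and the uniform law on $[0,\Delta]$ correspond to the three families of estimators in Corenflos et al. (2023).

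**Corollary 3.1.** *In the setting of Proposition 3.1, suppose that $\mathbb Eh^1_n\to\pi(h)$ and that $\sup_n\mathbb E|h^1_n|^{2+\eta}<\infty$ for some $\eta>0$. Then, for each $k$, the estimator $h^1_k+\sum_{n>k}(h^1_n-h^2_{n-1})$ has mean $\pi(h)$ and finite variance.*

*Proof.* The $n$th summand vanishes when $\kappa<(n-1)\Delta$. By Hölder's inequality and (1), its $L^2$ norm decays geometrically, so the series converges in $L^2$. Since $h^1_n$ and $h^2_n$ have the same law, the estimator truncated at $n$ has mean $\mathbb Eh^1_n$, which tends to $\pi(h)$. ∎

## 4 Discussion

**What the proof avoids.** We never use the invariance of the target, irreducibility, aperiodicity, small sets, or a general theorem on meeting times. The drift inequality and the coupling estimate, which the original proof imports, are both proved below.

**The choice of $\Delta$.** Corenflos et al. (2023, Remark 3.1) report that their lower bound on $\Delta$ did not show up in experiments. Proposition 3.1 confirms that it is unnecessary: Gaussian velocities can cover any given distance within any window. Our constants are crude, however, and give no guidance on tuning $\Delta$.

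**Dependent bounce times.** The original proof treats the improved coupling by comparing it with the basic one. Lemma 3.2 needs no comparison. It cuts the trajectory into stages so short that a union bound controls the bounces, whatever their dependence.

## Appendix A Proofs

### A.1 Proof of Lemma 3.1

**Setting.** Choose $u_0>0$ so large that both ratios in Assumption 3.1 are bounded on $\{U\ge u_0\}$. Let $\chi$ be a smooth non-decreasing function with $\chi(u)=1$ for $u\le u_0$ and $\chi(u)=u^c$ for large $u$. Put $\Phi=\chi(U)\ge1$, so that

$$\nabla\Phi=\chi'(U)\nabla U,\qquad\nabla^2\Phi=\chi'(U)\nabla^2U+\chi''(U)\nabla U\nabla U^\top.$$

We have $\chi^{(j)}(u)=O(u^{c-j})$ on $[u_0,\infty)$ for $j=0,1,2$. Assumption 3.1 therefore gives constants $C,m>0$ such that

$$\|\nabla\Phi\|\le C\ \text{ and }\ \|\nabla^2\Phi\|\le C/\Phi\ \text{ everywhere},\qquad\|\nabla\Phi\|\ge m\ \text{ outside a compact set}.\tag{4}$$

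Write

$$W=a\lambda\Phi,\qquad s=a\langle v,\nabla\Phi\rangle,\qquad q=a\lambda\chi'(U),\qquad\psi(s)=\frac1{1+s_-}.$$

Then $V=F+e^{\|v\|^2/4}$ with $F=e^W\psi(s)$. Since $c<1$, the function $q$ is bounded and tends to $0$ as $\|x\|\to\infty$. Fix $a>0$ so small that

$$\sup q\le1/2,\qquad am\le1,\qquad 8Ca^2\le am/32.$$

A bound on $V$ bounds $\|v\|$, hence $s$ by (4), hence $W$, and hence $\|x\|$. So the sublevel sets of $V$ are bounded.

**The generator.** The three parts of the dynamics act on $F$ as follows.

- Along the flow, $\dot W=\lambda s$ and $|\dot s|\le\lambda Ca^2\|v\|^2/W$, by (4).
- A bounce turns $s$ into $-s$, because $\nabla\Phi$ is parallel to $\nabla U$. As $\lambda s=q\langle v,\nabla U\rangle$, the bounce rate is $\lambda s/q$ if $s>0$ and zero if $s<0$. If $s=0$, a bounce does not change $F$.
- A refreshment replaces $\psi(s)$, on average, by $\bar\psi(x)=\mathbb E\,\psi(a\|\nabla\Phi(x)\|\xi)$, where $\xi\sim\mathcal N(0,1)$.

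Since $\psi$ is $1$-Lipschitz, it follows that

$$\frac{\mathcal LF}{\lambda e^W}\le J+\bar\psi+Ca^2\frac{\|v\|^2}{W},\qquad J=(s-1)\psi(s)+\mathbf 1_{\{s>0\}}\frac sq\{\psi(-s)-\psi(s)\}.\tag{5}$$

We bound the three terms in turn.

If $s\le0$, then $J=(s-1)/(1-s)=-1$. If $s>0$, then

$$J=-1+s\left(1-\frac{s}{q(1+s)}\right).$$

The bracket is at most $1$. It is non-positive when $s\ge2q$, since then $s/(1+s)\ge2q/(1+2q)\ge q$. In all cases,

$$J\le-1+2q.\tag{6}$$

Next, $\psi\le1$ and $\mathbb P(\xi\le-1)\ge1/8$. Outside a compact set, (4) therefore gives

$$1-\bar\psi\ge\frac18\cdot\frac{am}{1+am}\ge\frac{am}{16}.\tag{7}$$

Finally, $W\ge a\lambda$. Distinguishing $\|v\|^2\le8W$ from $\|v\|^2>8W$, we get

$$e^W\frac{\|v\|^2}W\le8e^W+\frac{\|v\|^2}{a\lambda}e^{\|v\|^2/8}.\tag{8}$$

**The drift inequality.** Only refreshments change the speed, so $\mathcal Le^{\|v\|^2/4}=\lambda(2^{d/2}-e^{\|v\|^2/4})$. Put $\delta=am/64<1$. Combining (5), (6) and (8) with $F\le e^W$ gives

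$$\frac{\mathcal LV}\lambda+\delta V\le e^W\Big[\bar\psi-1+2q+8Ca^2+\delta\Big]+\Big[\frac{Ca}\lambda\|v\|^2e^{\|v\|^2/8}+2^{d/2}-(1-\delta)e^{\|v\|^2/4}\Big].$$

The first term is a locally bounded function of $x$ alone. It is negative for large $\|x\|$, by (7) and because $q\to0$ and $8Ca^2+\delta<am/16$. The second term is a continuous function of $v$ alone, and it tends to $-\infty$ as $\|v\|\to\infty$. Both are thus bounded above, so

$$\mathcal LV\le-\beta(V-B)$$

for $\beta=\lambda\delta$ and some $B>0$.

Dynkin's formula applies, since $V$ is locally Lipschitz by (4) and $\Pi V\le e^W+2^{d/2}$. It shows that $e^{\beta t}(V(Z_t)-B)$ is a local supermartingale. This process is bounded below on bounded time intervals, so Fatou's lemma gives $P_tV-B\le e^{-\beta t}(V-B)\le e^{-\beta t}V$. ∎

### A.2 Proof of Lemma 3.2

Consider first a stage whose velocities come from (2) and in which no bounce occurs. The distance $r$ between the particles becomes

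$$r'\le(r+2\tau\langle G,\omega\rangle)_+.\tag{9}$$

Indeed, $r'=0$ in the first case of (2). In the second case, the new difference of positions is $(r+2\tau\langle G,\omega\rangle)\omega$. Its coefficient is positive because $\|G+r\omega/\tau\|^2>\|G\|^2$.

Now choose, in this order, a speed $S$, a gradient bound $K$, an integer $N$ and a duration $\ell$:

$$S=4D(1+1/\Delta),\qquad K=\sup_{\|x\|\le D+3S\Delta}\|\nabla U(x)\|,\qquad N\ge\max(2,12SK\Delta),\qquad\ell=\Delta/N.$$

Call a stage *good* if

1. its length satisfies $\ell/2\le\tau<\ell$;
2. unless it is the first stage, $\langle G,\omega\rangle\le-S$, $\|G\|\le2S$ and $\zeta\ge1/2$;
3. neither particle bounces during it.

If the particles have already met, we count all remaining stages as good.

Let $1\le j\le N$, and suppose that the first $j-1$ stages were good and that the particles have not met. Given the past, conditions 1 and 2 hold for stage $j$ with probability at least

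$$\alpha=\tfrac12\,\mathbb P(\ell/2\le\tau<\ell)\,\mathbb P(G_1\le-S,\ \|G\|\le2S)>0,$$

where $G_1$ is the first coordinate of $G$. Under these conditions both speeds are at most $3S$: in the first stage they are at most $D$, and later (2) bounds their squares by $4S^2+2\log2$.

The straight paths of stage $j$ therefore lie in the ball of radius $D+3S\Delta$, and both bounce rates along them are at most $3SK$. By a union bound, a bounce occurs with conditional probability at most $6SK\ell\le1/2$. Hence the first $N$ stages are all good with probability at least $\varepsilon=(\alpha/2)^N$.

On this event, the distance after the first stage is at most $2D(1+\Delta)=S\Delta/2$. By (9), each further stage takes it from $r$ to at most $(r-S\ell)_+$. Since $(N-1)S\ell\ge S\Delta/2$, the positions agree at the end of stage $N$, which occurs before time $N\ell=\Delta$. The refreshment at that moment has $r=0$, so the velocities agree as well. ∎

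### A.3 Proof of Proposition 3.1

We use a weighted distance in the manner of Hairer and Mattingly (2011). Put

$$\bar V(z^1,z^2)=V(z^1)+V(z^2),\qquad\rho=e^{-\beta\Delta},\qquad L=\frac{4B}{1-\rho}.$$

By Lemma 3.1, $\bar P\bar V\le\rho\bar V+2B$ and the set $\{\bar V\le L\}$ is bounded. Let $\varepsilon$ be given by Lemma 3.2 for this set, and define

$$A=4B/\varepsilon,\qquad H=(\bar V+A)\,\mathbf 1_{\{z^1\ne z^2\}}.$$

Then $\bar PH\le\rho\bar V+2B+A(1-\varepsilon\mathbf 1_{\{\bar V\le L\}})$. Off the diagonal, this gives

$$H-\bar PH\ge2B\Big(\frac{2\bar V}L-1+2\cdot\mathbf 1_{\{\bar V\le L\}}\Big)\ge2B\max\Big(1,\frac{\bar V}L\Big)\ge\frac{2B}{L+A}\,H.$$

On the diagonal, $H=\bar PH=0$. Thus $\bar PH\le\gamma H$ everywhere, with $\gamma=1-2B/(L+A)\in(0,1)$. Since $H\ge1$ off the diagonal,

$$\mathbb P(\kappa>k\Delta\mid Y_0)\le\bar P^kH(Y_0)\le\gamma^k\{V(Z^1_\Delta)+V(Z^2_0)+A\}.\tag{10}$$

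By (3) and Assumption 3.2, there is $p\in(0,1]$ with $\pi_0(V^p)<\infty$. The left side of (10) lies in $[0,1]$, so it is also bounded by the $p$th power of the right side. Moreover, $u\mapsto u^p$ is concave and subadditive, so Lemma 3.1 gives $P_\Delta(V^p)\le(P_\Delta V)^p\le V^p+B^p$. Taking expectations, we obtain

$$\mathbb P(\kappa>k\Delta)\le\gamma^{pk}\{2\pi_0(V^p)+A^p+B^p\}.$$

Choosing $k=\lfloor t/\Delta\rfloor$ proves (1), with $b=(p/\Delta)\log(1/\gamma)$ and $C_0=\gamma^{-p}\{2\pi_0(V^p)+A^p+B^p\}$. ∎
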